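# Sparse Knowledge Transfer from Many Generic Sources: The Rate $s(K/p)^{3/2}/n$ and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse target regression can be close to a mixture of source models even when every source is dense. For this setting, the error bound of ProjectionTL (Pal and Gu, 2026) is never below $s/n$, where $s$ is the sparsity and $n$ the target sample size. We ask how far it can be improved with $K$ sources in dimension $p$, allowing arbitrary real weights. Our upper bounds assume a well-conditioned Gaussian design and a bounded signal, and hold up to logarithmic factors. Let $\rho$ be the squared distance from the target to the span of the sources. If this span has maximal leverage $\ell$, a convex program attains squared error $\rho+\ell s/n$, and no estimator can uniformly improve the second term. If the span is uniformly random subject to containing one good mixture, and $s,K\le p/\mathrm{polylog}(p)$, a polynomial-time procedure attains $\rho+\{1+s(K/p)^{3/2}\}/n$. Our main lower bound shows that the term $s(K/p)^{3/2}/n$ is unavoidable for polynomial estimators of polylogarithmic degree once $sK\ge p^{3/2}\mathrm{polylog}(p)$. It holds under an explicit prior and for every design with normalized columns, although exhaustive search attains $\rho+1/n$.

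## 1 Introduction

Investigators increasingly have access to large collections of fitted models, such as catalogues of genetic risk scores, together with a small study of their own. No single model need resemble the target, yet some combination of them may. The target sample is then needed mainly to learn the combination. Our objective is to determine how costly this is when the target is sparse and the collection is large.

Trans-Lasso (Li et al., 2022) and its relatives (Tian and Feng, 2023) require individual sources that differ from the target by a nearly sparse vector. Angle-based and mixture-based methods relax this requirement (Gu et al., 2025; Lin et al., 2024; Lai et al., 2026). ProjectionTL (Pal and Gu, 2026) keeps the target sparse but lets the sources, and the error of their best mixture, be dense. It first learns source weights from the target likelihood and then projects onto sparse vectors. Under strong source anchoring, its Corollary 1 gives a squared contraction radius of order
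$$
s\rho^\star+\frac{s\gamma_n\log p}{n}+\frac{sM_n}{n},\qquad \gamma_n\to0,\quad M_n\to\infty, \tag{1}
$$
where $\rho^\star$ is the prediction discrepancy of the best mixture. Linear aggregation, which ignores sparsity, gives $\rho^\star+K/n$ (Tsybakov, 2003). Neither bound uses the fact that sparsity of the target is itself information about the weights: few mixtures of dense vectors are sparse.

A separate literature studies how to find a sparse vector planted in a random subspace, with no regression data (Demanet and Hand, 2014; Qu et al., 2016; Hopkins et al., 2016). Mao and Wein (2021) showed that a spectral method succeeds when $sK\ll p^{3/2}$, and that low-degree polynomials cannot detect the vector when $sK\gg p^{3/2}$. Their results do not say how much target data is needed in the second regime. Azar and Nadler (2024) studied a similar question about labels in sparse Gaussian mixtures, with a lower bound for detection. We need a lower bound for estimation. The cumulant method of Schramm and Wein (2022) provides such bounds under additive Gaussian noise; see Sohn and Wein (2025), Fu and Sohn (2026) and Tsirkas et al. (2026) for later developments. Our noise is not additive, because it cancels along the unknown weights.

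We make three contributions, all stated here up to logarithmic factors.

1. For arbitrary sources, we show that the cost of learning the weights is at most $\ell s/n$, where $\ell\ge K/p$ is the maximal leverage of their span. Some sources with $\ell=K/p$ force this cost on every estimator.
2. For generic sources, we give a polynomial-time procedure with cost $\{1+s(K/p)^{3/2}\}/n$. It needs no tuning and applies to every sparse target and every dense discrepancy.
3. We prove that low-degree polynomial estimators cannot improve this cost when $sK\gg p^{3/2}$. This is the main result. To our knowledge the rate $s(K/p)^{3/2}/n$ is new, as is the correction that extends the cumulant method to this type of noise.

Section 2 introduces the model and the estimators. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in Supplements A–D.

## 2 Methodology

### 2.1 Problem Setup and Notation

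The target data satisfy
$$
Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\qquad \varepsilon\sim N(0,I_n).
$$
The source coefficients are the columns of a rank-$K$ matrix $W\in\mathbb R^{p\times K}$, independent of $(X,\varepsilon)$. Let $V$ be its column span, $P$ the orthogonal projector onto $V$, and $\ell=\max_jP_{jj}$ the maximal leverage. Since $\operatorname{tr}P=K$, we have $K/p\le\ell\le1$.

We write $L=\log p$ and use $\|\cdot\|$ for the Euclidean or Frobenius norm. For a set $J$ of coordinates, $W_J$ contains the corresponding rows, and $W_j\in\mathbb R^K$ is row $j$. The support of $\beta$ is $S$. Constants $c,C>0$ may change between lines and depend only on $\lambda_0$ in Assumption 1, unless stated otherwise.

Both estimators below depend on the sources only through $V$. They are therefore unaffected by rescaling the sources, and need no pilot estimate of $\|\beta\|$.

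### 2.2 Joint Projection (Arbitrary Sources)

The first estimator imposes sparsity and closeness to $V$ in one convex program:
$$
\widehat\beta^{\rm J}\in\arg\min_{u\in\mathbb R^p}\Big\{\frac1n\|Y-XPu\|^2+\|u-Pu\|^2+\lambda\|u\|_1\Big\},\qquad \lambda=12\sqrt{\frac{\ell L}{n}} . \tag{2}
$$
The noise enters only through $PX^{\mathrm T}\varepsilon$, which permits a penalty smaller than that of the Lasso by the factor $\sqrt\ell$.

### 2.3 Iterated Projection (Generic Sources)

The second estimator alternates between thresholding and returning to the source span. Split the target sample into halves $(X_1,Y_1)$ and $(X_2,Y_2)$, of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Define
$$
f(t)=\operatorname{sgn}(t)(|t|-1)_+-\pi_0t,\qquad \pi_0=\mathbb P\{|N(0,1)|>1\},
$$
and the trimmed norm $\mathsf t(x)=\min_{|I|\le p/L}\|x_{I^c}\|_1$.

**Stage 0 (change of basis).** Take an orthonormal basis $U$ of $V$. Draw independently $\Psi\sim\mathrm{Wishart}_K(p-1,I)$ and a Haar orthogonal matrix $O$. Set $\widetilde W=U\Psi^{1/2}O$.

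**Stage 1 (candidate weights).** Assign the $p$ coordinates independently and uniformly to $T+1$ blocks, where $T=\lceil\log_2p\rceil$. Let $z=X_1^{\mathrm T}Y_1/n_1$. For each block $J_0$, start from $a\propto\widetilde W_{J_0}^{\mathrm T}z_{J_0}$ and pass once through the other blocks $J$, updating
$$
a\leftarrow \widetilde W_J^{\mathrm T}f(\widetilde W_Ja)\big/\big\|\widetilde W_J^{\mathrm T}f(\widetilde W_Ja)\big\| . \tag{3}
$$
The candidates are all starting vectors, all iterates and all rows of $\widetilde W$, each normalized to unit length. Zero vectors are discarded.

**Stage 2 (sparse rounding).** For each candidate $a$, minimize $\|\widetilde Wu\|_1$ subject to $a^{\mathrm T}u=1$, and normalize the solution. Let $\widehat u$ be the normalized solution with the smallest value of $\mathsf t(\widetilde Wu)$.

**Stage 3 (scale).** With $w=\widetilde W\widehat u$, return $\widehat\beta^{\rm I}=w\,\langle X_2w,Y_2\rangle/\|X_2w\|^2$.

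The procedure runs in polynomial time. As a benchmark, let $\widehat\beta^{\rm E}$ be the exhaustive version in which $\widehat u$ minimizes $\mathsf t(\widetilde Wu)$ over the whole unit sphere.

The ingredients have precedents. Update (3) is a FastICA-type step (Hyvärinen, 1999), close to the thresholding iteration of Qu et al. (2016). The rounding follows Demanet and Hand (2014) and Qu et al. (2016). Power iterations started from side information appear in Richard and Montanari (2014).

## 3 Theoretical Results

### 3.1 Minimax Rate for Arbitrary Sources

**Assumption 1 (Target model).** The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$, with $\lambda_0I\preceq\Sigma\preceq I$. Moreover $\|\beta\|_0\le s$ and $\|\beta\|\le1$.

**Assumption 2 (Dense discrepancy).** There is a vector $\delta$ with $\beta+\delta\in V$ and $\|\delta\|^2\le\rho\le1$.

For a fixed $\delta$, the prediction discrepancy $\|X\delta\|^2/n$ has mean of order $\|\delta\|^2$. Thus $\rho$ plays the role of $\rho^\star$ in (1).

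**Theorem 1 (Leverage determines the worst-case gain).**

(a) *Suppose Assumptions 1 and 2 hold and $\ell sL\le cn$. With probability at least $1-2/p-Ce^{-cn}$,*
$$
\|\widehat\beta^{\rm J}-\beta\|^2\le C\Big(\rho+\frac{\ell s\log p}{n}\Big).
$$

(b) *Let $K$ divide $p$, let $p/K\le s\le p$, and let $\Sigma=I$. There is a matrix $W$ with $\ell=K/p$ for which the following holds. For every estimator there is a $\beta$ satisfying Assumptions 1 and 2 at which, with probability at least $c$, the squared error is at least*
$$
c\min\Big\{1,\ \rho+\frac{\ell s\log(ep/s)}{n},\ \frac{s\log(ep/s)}{n}\Big\}.
$$

For $s\le p^{1-c}$, the lower bound is attained by the best of $\widehat\beta^{\rm J}$, the Lasso and zero. Compared with (1), the discrepancy loses its factor $s$, and the noise term is multiplied by $\ell$, which can be polynomially small. Improvement over the target-only rate requires $\ell\to0$ and $\rho=o(s\log p/n)$, rather than $\rho=o(\log p/n)$. The proof uses standard tools, and the result serves as a baseline for what follows.

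### 3.2 Estimation with Generic Sources

The hard sources in Theorem 1(b) span many sparse vectors. We next consider sources that carry one good mixture and are otherwise unstructured.

**Assumption 3 (Generic sources).** The vectors $\beta$ and $\delta$ are fixed, $\beta+\delta\ne0$, and $V=\operatorname{span}(\beta+\delta,g_2,\dots,g_K)$ for independent $g_k\sim N(0,I_p)$. The observed basis $W$ of $V$ is arbitrary.

**Theorem 2 (Upper bounds for generic sources).** *Suppose Assumptions 1–3 hold, $n\ge6$, $2\le K\le p/L^6$ and $s\le p/L$. With probability at least $1-C/L$,*
$$
\|\widehat\beta^{\rm I}-\beta\|^2\le C\Big\{\rho+L^7\,\frac{1+s(K/p)^{3/2}}{n}\Big\},
\qquad
\|\widehat\beta^{\rm E}-\beta\|^2\le C\Big(\rho+\frac Ln\Big).
$$
*If also $\delta=0$ and $n\|\beta\|^2\ge L^7\{1+s(K/p)^{3/2}\}$, then $\widehat\beta^{\rm I}$ has support exactly $S$ with the same probability.*

Theorem 2 permits consistent estimation with $n$ far below both $s$ and $K$. The support guarantee needs neither an irrepresentability condition nor a lower bound on individual coefficients.

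The exponent has an informal explanation. The target data give starting weights whose cosine $\alpha$ with the true weights satisfies $\alpha^2\approx n\|\beta\|^2/K$. While $\alpha$ is small, one update multiplies it by about $\alpha^2(p/s)\sqrt{p/K}$. This factor exceeds one when $n\|\beta\|^2\gtrsim s(K/p)^{3/2}$.

### 3.3 Lower Bound for Polynomial Estimators

We now show that low-degree polynomials cannot pass this threshold.

**Assumption 4 (Hard prior).** Fix $R>0$ and $h\in[0,1/2]$, and put $\nu=s/p\le1$. The following are independent of each other and of $\varepsilon$:

- $b\in\mathbb R^p$ has independent entries, equal to $\pm\nu^{-1/2}$ with probability $\nu/2$ each and to zero otherwise;
- $\eta$ is uniform on $\{\pm K^{-1/2}\}^K$;
- $g\in\mathbb R^p$ and $G\in\mathbb R^{p\times K}$ are standard Gaussian.

The target and the sources are
$$
\beta=Rb/\sqrt p,\qquad W=\big(\sqrt{1-h^2}\,b+hg\big)\eta^{\mathrm T}+G(I-\eta\eta^{\mathrm T}).
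$$

Given $(b,g)$ with $\beta+\delta\ne0$, Assumption 3 holds with $\delta=Rhg/\sqrt{p(1-h^2)}$. As $s\to\infty$, with high probability $\|\beta\|_0\le2s$, $\|\beta\|^2\le 2R^2$ and $\|\delta\|^2\le2h^2R^2$.

An estimator has *degree $D$* if each coordinate is a polynomial of degree at most $D$ in $(W,Y)$. Its coefficients may depend arbitrarily on $X$ and on the parameters of the prior.

**Theorem 3 (Low-degree lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 4 hold with $K\le p$, and let $X$ be any fixed matrix whose columns satisfy $\|X^{(j)}\|^2\le2n$. If $D\ge1$,*
$$
D^8\le c_0\,\frac{sK}{p^{3/2}}\qquad\text{and}\qquad nR^2\le\frac{c_0}{D^{13}}\,s\Big(\frac Kp\Big)^{3/2}, \tag{4}
$$
*then every estimator of degree $D$ satisfies*
$$
\mathbb E\|\widehat\beta-\beta\|^2\ge(1-s/p)\,R^2 .
$$

The zero estimator has risk $R^2$, so essentially nothing is learned when $s=o(p)$. Taking the largest $R^2\le1/2$ allowed by (4), for $s\le p/2$, gives the lower bound
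$$
c\min\big\{1,\ D^{-13}s(K/p)^{3/2}/n\big\}.
$$
For polylogarithmic $D$ this matches Theorem 2 up to logarithmic factors. Gaussian designs as in Assumption 1 satisfy the column condition with high probability when $n\ge C\log p$.

The first condition in (4) cannot be substantially weakened. When $sK$ is below $p^{3/2}$ by a logarithmic factor, $K\ll p$, $s\ll p$ and $h=0$, Mao and Wein (2021) recover the direction of $\beta$ from $W$ by a spectral method. Theorem 3 shows that the cost of the weights jumps at this boundary from order $1/n$ to order $\sqrt K/n$, and then grows as $s(K/p)^{3/2}/n$.

The theorem also covers simplex weights. Put $w_k=R\{K/(p(1-h^2))\}^{1/2}W^{(k)}$, where $W^{(k)}$ is column $k$. Then $\beta+\delta$ is the uniform average of $K$ of the $2K$ sources $\pm w_k$. These sources have length about $R\sqrt K$, which is bounded when $R^2\le1/K$.

Because $\widehat\beta^{\rm I}$ is not a polynomial, we also verify that the threshold is sharp within the polynomial class.

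**Proposition 1 (Constant degree suffices above the threshold).** *Fix $\epsilon>0$. Let Assumption 4 hold with $h=0$, $R\le1$, $K\le p^{1-\epsilon}$ and $p^\epsilon\le s\le p/6$. Let $n=p$ and $X=\sqrt p\,I_p$. If $nR^2\ge p^\epsilon\{1+s(K/p)^{3/2}\}$, then for large $p$ an estimator of degree depending only on $\epsilon$ has risk at most $C_\epsilon p^{-\epsilon}R^2$.*

Table 1 compares the rates in one example.

**Table 1.** Squared error, up to logarithms, for $\rho=0$, $s=K=p^{0.8}$ and $n=p^{0.9}$.

| Method and sources | Rate | Example | Lower bound proved here |
|---|---|---|---|
| Lasso, or the floor in (1) | $s/n$ | $p^{-0.1}$ | – |
| Linear aggregation | $K/n$ | $p^{-0.1}$ | – |
| Joint projection, $\ell\asymp K/p$ | $sK/(pn)$ | $p^{-0.3}$ | all estimators, worst-case sources |
| Iterated projection, generic sources | $s(K/p)^{3/2}/n$ | $p^{-0.4}$ | low-degree estimators |
| Exhaustive search, generic sources | $1/n$ | $p^{-0.9}$ | – |

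## 4 Discussion

When a sparse target is close to a mixture of dense sources, choosing the weights and selecting the variables are best done together. Doing so multiplies the target-only rate by $K/p$ for evenly spread sources, and by $(K/p)^{3/2}$ for generic ones, down to a floor of order $\rho+1/n$. The first factor is a statistical limit in the worst case. The second is a limit for low-degree estimators when $sK\gg p^{3/2}$.

Several restrictions should be kept in mind. Theorem 3 is unconditional for polynomials, but it is only evidence about general polynomial-time algorithms. At $h=0$ the prior is discrete and noiseless, and lattice methods can exploit this (Zadik et al., 2022; Diakonikolas and Kane, 2022). That is why the theorem allows every $h\le1/2$.

Our upper bounds concern point estimators, real weights and Gaussian designs, whereas (1) concerns a posterior, simplex weights and fixed designs. The comparison is therefore one of attainable orders. The hard sources are not rescaled to the length of the target, as they would be in ProjectionTL. We have not optimized the logarithmic factors.

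## Supplement A: Proof of Theorem 1

**Part (a).** We use Theorem 1 of Raskutti et al. (2010). If $Z\in\mathbb R^{n\times p}$ has independent $N(0,\Gamma)$ rows, then with probability at least $1-Ce^{-cn}$,
$$
\|Zu\|/\sqrt n\ge\tfrac14\|\Gamma^{1/2}u\|-9\big(\max_j\Gamma_{jj}\,L/n\big)^{1/2}\|u\|_1\quad\text{for all }u .
$$
Let $\Delta=\widehat\beta^{\rm J}-\beta$ and $Mu=(XPu/\sqrt n,\ u-Pu)$. Apply the bound to $Z=XP$, for which $\Gamma_{jj}=(P\Sigma P)_{jj}\le\ell$. This gives
$$
\|\Delta\|\le C\|M\Delta\|+C\lambda\|\Delta\|_1 . \tag{5}
$$

Put $d=\beta-P\beta$ and $e=(Xd/\sqrt n,-d)$. Since $\|d\|^2\le\rho$, with probability at least $1-Ce^{-cn}$ we have $\|e\|^2\le3\rho$ and $\|\varepsilon\|^2\le2n$. Given such an $\varepsilon$, each entry of $PX^{\mathrm T}\varepsilon/n$ is centered Gaussian with variance at most $2\ell/n$. Hence $\|PX^{\mathrm T}\varepsilon/n\|_\infty\le\lambda/4$ except with probability $2/p$.

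Comparing the objective (2) at $\widehat\beta^{\rm J}$ and at $\beta$ gives
$$
\|M\Delta\|^2\le2\langle e,M\Delta\rangle+\tfrac\lambda2\|\Delta\|_1+2\lambda\|\Delta_S\|_1-\lambda\|\Delta\|_1 .
$$
Therefore $\|M\Delta\|^2+\lambda\|\Delta\|_1\le\Lambda$, where $\Lambda=12\rho+4\lambda\sqrt s\|\Delta\|$. By (5), $\|\Delta\|\le C(\sqrt\Lambda+\Lambda)$. Since $\rho\le1$ and $\lambda\sqrt s$ is at most a small constant, this implies $\|\Delta\|\le C(\sqrt\rho+\lambda\sqrt s)$.

**Part (b).** We use the standard consequence of the sparse Varshamov–Gilbert and Fano lemmas (see Raskutti et al., 2011). Under a standard Gaussian design, any estimator of a $k$-sparse vector in $\mathbb R^m$ of norm at most $r$ has squared error at least $c\min\{r^2,k\log(em/k)/n\}$ with probability at least $c$, for some such vector.

Let the columns of $W$ be the normalized indicators of $K$ disjoint sets of size $p/K$. Then $\ell=K/p$. With $k=\lfloor\ell s\rfloor\ge\ell s/2$, every $k$-sparse $\theta\in\mathbb R^K$ yields an $s$-sparse vector $W\theta\in V$ of the same norm. This gives the bound $c\min\{1,\ell s\log(ep/s)/n\}$.

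Every $s$-sparse $\beta$ with $\|\beta\|^2\le\rho$ is also admissible, with $\delta=-\beta$. This gives $c\min\{\rho,s\log(ep/s)/n\}$. The larger of the two bounds is at least a constant times the stated one. ∎

## Supplement B: Proof of Theorem 2

We may assume $p$ is large. Put $R=\|\beta\|$ and $\bar b=(\beta+\delta)/\|\beta+\delta\|$.

### B.1 Change of basis and estimation of the scale

**Lemma B.1 (Gaussian basis).** *The matrix $\widetilde W$ has the law of $b\eta^{\mathrm T}+G(I-\eta\eta^{\mathrm T})$. Here $b=r\bar b$, and $r^2\sim\chi^2_{p-K}$, the uniform unit vector $\eta$ and the standard Gaussian matrix $G$ are independent.*

*Proof.* The second matrix has the law of $[b,G']O$, with $G'\in\mathbb R^{p\times(K-1)}$ standard Gaussian. Both laws are invariant under orthogonal multiplication on the right. It therefore suffices to compare $\widetilde W\widetilde W^{\mathrm T}=U\Psi U^{\mathrm T}$ with $bb^{\mathrm T}+G'G'^{\mathrm T}$. The law of the former does not depend on which orthonormal basis of $V$ is used.

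Write $G'=\bar b\xi^{\mathrm T}+QA$, where $QA$ is the polar decomposition of $(I-\bar b\bar b^{\mathrm T})G'$. Then $\xi$, $Q$ and $A$ are independent, $\xi$ is standard Gaussian, and $A^2\sim\mathrm{Wishart}_{K-1}(p-1,I)$. The span of $(\bar b,Q)$ has the law of $V$. In that basis, $bb^{\mathrm T}+G'G'^{\mathrm T}$ equals
$$
\begin{pmatrix}r^2+\|\xi\|^2&\xi^{\mathrm T}A\\ A\xi&A^2\end{pmatrix}.
$$
Its off-diagonal block is $N(0,A^2)$ given $A$, and its Schur complement $r^2$ is an independent $\chi^2_{p-K}$ variable. This is the block decomposition of $\mathrm{Wishart}_K(p-1,I)$ (Muirhead, 1982, Theorem 3.2.10). ∎

We work with this representation, which is independent of the target data.

Condition on $w$, and let $c^*w$ be the projection of $\beta$ onto $\mathbb Rw$ in the inner product given by $\Sigma$. The residual $Y_2-c^*X_2w$ is independent of $X_2w$, and its entries have variance at most 2. Hence the mean squared $\Sigma$-norm of $\widehat\beta-c^*w$ is at most $2/(n_2-2)$. By Markov's inequality, with probability at least $1-1/L$,
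$$
\|\widehat\beta-\beta\|^2\le C\{\operatorname{dist}^2(\beta,\mathbb Rw)+L/n\}. \tag{6}
$$
This applies to both estimators.

We will fix a small constant $\alpha_0\le1/3$, and then a smaller constant $h_0$. Since $\operatorname{dist}(\beta,\mathbb Rw)\le R$, (6) proves both bounds if $\|\delta\|\ge h_0R$. It also proves the bound for $\widehat\beta^{\rm I}$ unless
$$
nR^2\ge L^7\{1+s(K/p)^{3/2}\}. \tag{7}
$$
So assume $h:=\|\delta\|/R<h_0$, and assume (7) when treating $\widehat\beta^{\rm I}$. It remains to prove $\operatorname{dist}(\beta,\mathbb Rw)\le C\|\delta\|$.

Except with probability $Ce^{-cp}$ we have $p/2\le\|b\|^2\le2p$. Consequently
$$
\|b_{S^c}\|\le3h\sqrt p,\qquad\|b_{S^c}\|_1\le3hp. \tag{8}
$$
Define the *alignment* of a unit vector $a$ to be $|a^{\mathrm T}\eta|$.

### B.2 Some candidate has alignment at least $\alpha_0$

Suppose first that $b_j^2>p/L^3$ for some $j$. With probability at least $1-1/L$, the part of row $j$ orthogonal to $\eta$ has squared norm at most $LK\le p/L^5$. That row then has alignment at least $1/2$.

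From now on suppose $\|b\|_\infty^2\le p/L^3$. Let $S_1=\{j\in S:b_j^2\ge p/(8s)\}$. For $h_0\le1/9$, (8) gives $\|b_{S_1}\|^2\ge p/4$. By Chernoff's inequality, except with probability $CLe^{-cL^2}$, every block $J$ satisfies
$$
|J|+\|b_J\|^2\le Cp/L,\qquad\|b_{J\cap S_1}\|^2\ge cp/L. \tag{9}
$$
Put $\alpha_*^2=\max\{1/K,\ L^3(s/p)\sqrt{K/p}\}$, which is at most 1.

**Lemma B.2 (One update doubles the alignment).** *Condition on $b$, $\eta$ and a partition satisfying (9). Let $a$ be independent of $G_J$, with alignment $\alpha\in[\alpha_*,\alpha_0]$. With probability at least $1-C/L^2$, update (3) returns a vector of alignment at least $2\alpha$.*

*Proof.* Since $f$ is odd, we may write $a=\alpha\eta+\omega v$, with $\omega=\sqrt{1-\alpha^2}$ and a unit vector $v\perp\eta$. Let $N_j=G_j^{\mathrm T}v$ and $t_j=\alpha b_j+\omega N_j$. The unnormalized update is
$$
A\eta+A'v+\sum_{j\in J}f(t_j)\zeta_j,\qquad A=\sum_{j\in J}b_jf(t_j),\qquad A'=\sum_{j\in J}N_jf(t_j).
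$$
Here $\zeta_j$ is the part of $G_j$ orthogonal to $\eta$ and $v$, which is independent of $N_j$.

Let $F(x)=\mathbb Ef(x+\omega N)$ for $N\sim N(0,1)$. Then $F$ is odd and $F'(x)=\mathbb P(|x+\omega N|>1)-\pi_0$. The function $F'$ is even and increasing in $|x|$. Direct differentiation gives $cx\le F''(x)\le Cx$ on $[0,1]$, and $-C\alpha^2\le F'(0)\le0$. Hence
$$
c\min(x^2,1)-C\alpha^2\le F'(x)\le Cx^2,\qquad xF(x)\ge cx^2\min(x^2,1)-C\alpha^2x^2 .
$$

Put $m=\min(\alpha^2p/s,1)$. By (9) and Gaussian integration by parts,
$$
\mathbb EA=\sum_{j\in J}b_jF(\alpha b_j)\ge\frac{\alpha p}{L}(cm-C\alpha^2),\qquad
|\mathbb EA'|=\omega\Big|\sum_{j\in J}F'(\alpha b_j)\Big|\le\frac{C\alpha^2p}{L}.
$$
The function $f$ is 1-Lipschitz with $f(0)=0$. So $A$ and $A'$ have variance at most $Cp$, and $\mathbb E\|\sum_jf(t_j)\zeta_j\|^2\le CpK$. With probability at least $1-C/L^2$, therefore, $A\ge\mathbb EA-L\sqrt p$ and the part of the update orthogonal to $\eta$ has norm at most $C\alpha^2p/L+2L\sqrt{pK}$.

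The conditions $\alpha\ge\alpha_*$ and $K\le p/L^6$ give $m\ge L^3\sqrt{K/p}$. Thus $mp/L\ge L^2\sqrt{pK}$ and $\alpha mp/L\ge L^2\sqrt p$. Moreover $\alpha^2/m\le\max(1/L,\alpha_0^2)$.

For small $\alpha_0$ and large $p$, it follows that $A\ge c\alpha mp/L$, while the orthogonal part has norm at most $(mp/L)\{C\max(1/L,\alpha_0^2)+2/L\}$. Their ratio is then at least $3\alpha$. The new alignment is at least $3\alpha/\sqrt{1+9\alpha^2}\ge2\alpha$. ∎

Next consider the starting vectors. We have $\mathbb Ez=\Sigma\beta$ and $\operatorname{Var}(u^{\mathrm T}z)\le12/n$ for every unit vector $u$. In particular $\mathbb E\|z\|^2\le R^2+12p/n$. For $h_0\le\lambda_0/2$ we have $\bar b^{\mathrm T}\Sigma\beta\ge\lambda_0R/3$.

By (7) and Chebyshev's inequality, $b^{\mathrm T}z\ge cR\sqrt p$ with probability at least $1-C/L^7$. Some block $J_0$, chosen without reference to $G$, then satisfies $b_{J_0}^{\mathrm T}z_{J_0}\ge cR\sqrt p/L$. With probability at least $1-1/L$, the part of $\widetilde W_{J_0}^{\mathrm T}z_{J_0}$ orthogonal to $\eta$ has squared norm at most $LK(R^2+12p/n)$.

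The squared ratio of the parallel part to the orthogonal part is thus at least
$$
\frac{c\min(p,nR^2)}{L^3K}\ge cL\alpha_*^2\ge2\alpha_*^2 ,
$$
where we used (7) and $K\le p/L^6$. This starting vector has alignment at least $\min(\alpha_*,\alpha_0)$.

Each later update uses fresh rows of $G$, and $\alpha_*\ge K^{-1/2}$. At most $T$ applications of Lemma B.2 therefore produce a candidate of alignment at least $\alpha_0$. The total failure probability is at most $C/L$.

### B.3 Rounding

Symmetrization and contraction give
$$
\mathbb E\sup_{\|v\|=1}\big|\|Gv\|_1-p\sqrt{2/\pi}\big|\le4\sqrt{pK}.
$$
Also $\|G\|_{\rm op}\le3\sqrt p$ except with probability $e^{-cp}$. Hence, with probability at least $1-C/L^3$, for all $v$ and all $|I|\le2p/L$,
$$
\tfrac12p\|v\|\le\|Gv\|_1\le p\|v\|,\qquad\|(Gv)_I\|_1\le\tfrac18p\|v\|. \tag{10}
$$

Write any $u$ as $x\eta+v$ with $v\perp\eta$, so that $\widetilde Wu=xb+Gv$. For unit $u$, (8) and (10) give
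$$
\tfrac38p\|v\|-3hp\le\mathsf t(\widetilde Wu)\le p\|v\|+3hp. \tag{11}
$$

Let $a$ be a candidate with $\alpha=a^{\mathrm T}\eta\ge\alpha_0$, after a change of sign if needed. Let $u=x\eta+v$ solve its linear program. The constraint gives $|x-1/\alpha|\le\|v\|/\alpha$ and $\|u\|\ge1$. Since $\eta/\alpha$ is feasible,
$$
\frac{\|b\|_1}{\alpha}\ge\|xb+Gv\|_1\ge\frac{\|b\|_1-6hp}{\alpha}+\frac{p\|v\|}{4}-\frac{\|v\|\,\|b\|_1}{\alpha}.
$$
For $h_0\le\alpha_0/48$ and large $p$, we have $\|b\|_1\le\sqrt{2sp}+3hp\le\alpha_0p/8$. Thus $\|v\|\le48h/\alpha_0$, and the same bound holds after normalizing $u$.

By (11), the selected vector $\widehat u=\widehat x\eta+\widehat v$ satisfies $\|\widehat v\|\le Ch$, with $C$ independent of $h_0$. The same holds for the exhaustive minimizer, by comparison with $u=\eta$. For small $h_0$ we get $|\widehat x|\ge1/2$, and
$$
\frac{\|\beta+\delta\|}{\widehat xr}\,w=\beta+\delta+\frac{\|\beta+\delta\|}{\widehat xr}\,G\widehat v .
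$$
The last term has norm at most $ChR=C\|\delta\|$. Together with (6), this proves both bounds. If $\delta=0$, then $\widehat v=0$, so $\widehat\beta^{\rm I}$ is almost surely a nonzero multiple of $\beta$. ∎

## Supplement C: Proof of Theorem 3

Let $Z=(W,Y)$ and fix a coordinate $i$. We construct a random variable $H$ such that $\mathbb EH^2\le\nu$ and $\mathbb E[H\phi(Z)]=\mathbb E[b_i\phi(Z)]$ for every polynomial $\phi$ of degree at most $D$. Then
$$
\mathbb E\{\phi(Z)-b_i\}^2=\mathbb E\{\phi(Z)-H\}^2+1-\mathbb EH^2\ge1-\nu,
$$
and summing over $i$ proves the theorem.

Certificates built from the latent noise are due to Schramm and Wein (2022) and Sohn and Wein (2025). The additional step here is Lemma C.3, which accounts for the cancellation of the noise along $\eta$.

### C.1 Parameters and generating functions

Set
$$
B=27D^3,\quad q=\frac{\nu\sqrt{K/p}}{64D^2B^2},\quad \mu^2=\frac{2nR^2}{p},\quad\sigma_1=\sqrt{DBq},\quad\sigma_2=\sqrt D\,\mu .
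$$
For $c_0=10^{-8}$, the conditions (4) and $K\le p$ imply
$$
K^{-1/2}\le q\le1,\qquad p\mu^2\le\frac{Kq}{4D^2B},\qquad\sigma_2^2\le\sigma_1^2\le\frac{\nu}{1728}. \tag{12}
$$

Let $\psi(x)=\log\mathbb Ee^{xb_1}=\sum_d\kappa_dx^d/d!$. Then $\kappa_2=1$ and the odd cumulants vanish. For complex $|x|\le\sqrt\nu$ we have $|\psi(x)|\le-\log\{1-\nu(\cosh1-1)\}\le\nu$. Cauchy's estimate gives
$$
|\kappa_d|/d!\le\nu^{1-d/2}. \tag{13}
$$

Let $t=(t_1,\dots,t_p,\tau)$ be dual to $Z$, with $t_j\in\mathbb R^K$ and $\tau\in\mathbb R^n$. Put
$$
x_j=\sqrt{1-h^2}\,t_j^{\mathrm T}\eta,\qquad y_j=\xi_j^{\mathrm T}\tau,\qquad\xi_j=RX^{(j)}/\sqrt p ,
$$
so that $\|\xi_j\|\le\mu$. Integrating out $b$, $g$, $G$ and $\varepsilon$ gives
$$
M_\eta(t):=\mathbb E[e^{\langle t,Z\rangle}\mid\eta]=\exp\Big\{\frac{\|t\|^2}2+\sum_j\psi(y_j)+\Phi\Big\},
$$
where
$$
\Phi=\sum_j\Big\{\psi(x_j+y_j)-\psi(y_j)-\frac{x_j^2}{2}\Big\}=\sum_{k\ge1,\,l\ge0}\gamma_{kl}\sum_jx_j^ky_j^l .
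$$
Here $\gamma_{11}=1$, $\gamma_{kl}=\kappa_{k+l}/(k!\,l!)$ for $k+l\ge4$, and the other coefficients vanish. Only $\Phi$ depends on $\eta$. Define the tilted expectation
$$
\mathbb E_t[\,\cdot\,]=\mathbb E_\eta[\,\cdot\;e^\Phi]\big/\mathbb E_\eta[e^\Phi].
$$

All these functions are analytic near $t=0$. We identify them with their Taylor series and discard terms of degree above $D$. Consider a series $u(t)=\sum_d\langle U_d,t^{\otimes d}\rangle$, possibly tensor-valued, with $U_d$ symmetric in its $t$-indices. Define
$$
\|u\|_*=\sum_{d\le D}D^{d/2}\|U_d\| .
$$
Symmetrization does not increase the Frobenius norm, so unsymmetrized coefficients give upper bounds on $\|u\|_*$.

### C.2 Tilted moments of the weights

**Lemma C.1 (Cumulant tensors).** *Let $k_0,\dots,k_m\ge1$ and $N=\sum_ak_a\le3D$. The joint cumulant tensor $\mathcal C=\operatorname{cum}(\eta^{\otimes k_0},\dots,\eta^{\otimes k_m})$ satisfies*
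$$
\|\mathcal C\|\le(Bq)^{N/2}(q\sqrt K)^{-m}.
$$

*Proof.* An entry of $\mathcal C$ is indexed by $m+1$ tuples with values in $\{1,\dots,K\}$. It equals $K^{-N/2}$ times a joint cumulant of $m+1$ variables taking values $\pm1$. By the partition formula, that cumulant is at most $(m+1)^{m+1}\le N^N$ in absolute value.

The entry vanishes in two cases. If some value occurs an odd number of times, it vanishes by flipping the corresponding sign. If the tuples split into two groups with no common value, it vanishes by independence.

A nonzero entry therefore involves at most $N/2$ distinct values. Its tuples can also be ordered so that each shares a value with an earlier one, so it involves at most $N-m$ distinct values. There are at most $N^NK^{\min(N/2,\,N-m)}$ such entries. Hence
$$
\|\mathcal C\|^2\le N^{3N}K^{-\max(N/2,\,m)} .
$$
Finally $N^3\le B$. Also $K^{-\max(N/2,m)}\le q^{N-2m}K^{-m}$, using $q\ge K^{-1/2}$ if $N\ge2m$ and $q\le1$ otherwise. ∎

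**Lemma C.2 (Tilted moments).** *For $0\le r\le2D$, $\ \|\mathbb E_t\eta^{\otimes r}\|_*\le e\,(Bq)^{r/2}$.*

*Proof.* The case $r=0$ is immediate. For $r\ge1$, use the cumulant expansion
$$
\mathbb E_t\eta^{\otimes r}=\sum_{m\ge0}\frac1{m!}\operatorname{cum}(\eta^{\otimes r},\underbrace{\Phi,\dots,\Phi}_{m}).
$$

Let $\iota_j$ embed $\mathbb R^K$ as the $t_j$-coordinates, and regard $\xi_j$ as a vector in the $\tau$-coordinates. Then
$$
\sum_jx_j^ky_j^l=\big\langle\mathcal L_{kl}\eta^{\otimes k},\,t^{\otimes(k+l)}\big\rangle,\qquad\mathcal L_{kl}A=(1-h^2)^{k/2}\sum_j(\iota_j^{\otimes k}A)\otimes\xi_j^{\otimes l}.
$$
Because $k\ge1$, the $p$ summands are mutually orthogonal. Thus $\|\mathcal L_{kl}\|_{\rm op}\le\sqrt p\,\mu^l$, whatever the correlations among the columns of $X$.

Expand each copy of $\Phi$ by multilinearity. The term indexed by $(k_1,l_1),\dots,(k_m,l_m)$ has degree $\sum_a(k_a+l_a)$ in $t$. Its coefficient is
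$$
\Big(\prod_a\gamma_{k_al_a}\Big)\,(I\otimes\mathcal L_{k_1l_1}\otimes\cdots\otimes\mathcal L_{k_ml_m})\operatorname{cum}(\eta^{\otimes r},\eta^{\otimes k_1},\dots,\eta^{\otimes k_m}).
$$
Only degrees up to $D$ contribute, so Lemma C.1 applies. Summing over all terms gives
$$
\|\mathbb E_t\eta^{\otimes r}\|_*\le(Bq)^{r/2}e^\Theta,\qquad\Theta=\frac{\sqrt{p/K}}{q}\sum_{k,l}|\gamma_{kl}|\sigma_1^k\sigma_2^l .
$$

By (12) and (13), the last sum is at most
$$
\sigma_1\sigma_2+\sum_{d\ge4}\nu^{1-d/2}(2\sigma_1)^d\le\sigma_1\sigma_2+32\sigma_1^4/\nu .
$$
Therefore
$$
\Theta\le D\Big(\frac{Bp\mu^2}{Kq}\Big)^{1/2}+\frac{32D^2B^2q\sqrt{p/K}}{\nu}\le\frac12+\frac12 .\qquad∎
$$

The two terms in the last display are the source of the exponent $3/2$. The second limits $q$ to order $\nu\sqrt{K/p}$, and the first limits $nR^2$ to order $Kq$.

### C.3 The certificate

Let $\Pi_\eta t=(\eta\eta^{\mathrm T}t_1,\dots,\eta\eta^{\mathrm T}t_p,0)$. On scalar polynomials of degree at most $D$, define the linear map
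$$
(\mathcal Tu)(t)=\mathbb E_t\big[u(t-\Pi_\eta t)\big],
$$
truncated at degree $D$.

**Lemma C.3 (Invertibility).** *We have $\|\mathcal Tu-u\|_*\le\frac12\|u\|_*$. Consequently $\mathcal T$ is invertible and $\|\mathcal T^{-1}v\|_*\le2\|v\|_*$.*

*Proof.* By symmetry of $U_d$,
$$
u(t-\Pi_\eta t)-u(t)=\sum_{d\le D}\sum_{r=1}^d(-1)^r\binom dr\big\langle U_d,(\Pi_\eta t)^{\otimes r}\otimes t^{\otimes(d-r)}\big\rangle .
$$
The $(d,r)$ term is linear in $\eta^{\otimes2r}$. Its coefficient tensor is obtained by contracting $r$ indices of $\eta^{\otimes2r}$ with the column indices of the first $r$ slots of $U_d$.

Applying $\mathbb E_t$ replaces $\eta^{\otimes2r}$ by $\mathbb E_t\eta^{\otimes2r}$. The Frobenius norm of a contraction of two tensors is at most the product of their norms. So Lemma C.2 gives
$$
\|\mathcal Tu-u\|_*\le\|u\|_*\sum_{r=1}^D\binom Dr e(Bq)^r\le e\,(e^{\sigma_1^2}-1)\|u\|_*\le\tfrac12\|u\|_* .
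$$
The Neumann series gives the inverse. ∎

Let $v(t)=\mathbb E_t\,\psi'(x_i+y_i)$, truncated at degree $D$. Lemma C.2 gives $\|\mathbb E_tx_i^ky_i^l\|_*\le e\,\sigma_1^k\sigma_2^l$. By (12) and (13),
$$
\|v\|_*\le e\sum_{d\ge2}d\,\nu^{1-d/2}(2\sigma_1)^{d-1}\le12\sigma_1 .
$$
Put $u=\mathcal T^{-1}v$, so that $\|u\|_*^2\le576\sigma_1^2\le\nu$.

Let $\Xi=(G,\varepsilon)$, a standard Gaussian vector. Obtain $H$ from $u$ by replacing each monomial $t^\alpha$ with the monic Hermite polynomial $\mathrm{He}_\alpha(\Xi)$. The standard Hermite identities give
$$
\mathbb EH^2=\sum_{d\le D}d!\,\|U_d\|^2\le\|u\|_*^2\le\nu,\qquad\mathbb E\big[He^{\langle t',\Xi\rangle}\big]=u(t')\,\mathbb Ee^{\langle t',\Xi\rangle}\quad\text{for all }t'.
$$

Now $\langle t,Z\rangle$ equals $\langle t-\Pi_\eta t,\Xi\rangle$ plus terms that do not involve $\Xi$. Therefore
$$
\mathbb E[He^{\langle t,Z\rangle}\mid\eta]=u(t-\Pi_\eta t)\,M_\eta(t),\qquad\mathbb E[b_ie^{\langle t,Z\rangle}\mid\eta]=\psi'(x_i+y_i)\,M_\eta(t).
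$$
Average both identities over $\eta$. Up to degree $D$, the right-hand sides become $(\mathcal Tu)(t)\,\mathbb Ee^{\langle t,Z\rangle}$ and $v(t)\,\mathbb Ee^{\langle t,Z\rangle}$, which agree. Comparing Taylor coefficients shows that $\mathbb E[H\phi(Z)]=\mathbb E[b_i\phi(Z)]$ for every polynomial $\phi$ of degree at most $D$. This is the required certificate. ∎

## Supplement D: Proof of Proposition 1

Constants here may depend on $\epsilon$. Given $\eta$, the pairs $(W_j,Y_j)$ are independent and identically distributed, with $Y_j=Rb_j+\varepsilon_j$. Let $\mathcal H(w)$ be the fourth Hermite tensor on $\mathbb R^K$. Then $\mathbb E[\mathcal H(W_j)\mid\eta]=\kappa\eta^{\otimes4}$, where $\kappa=\nu^{-1}-3\ge1/(2\nu)$.

Define estimators of $\eta$ on a ternary tree of depth $\lceil1/\epsilon\rceil$. Each node has its own block $J$ of at least $cp$ rows. At a leaf and at an internal node, respectively, set
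$$
a=\frac1{R|J|}\sum_{j\in J}Y_jW_j,\qquad a=\frac1{\kappa|J|}\sum_{j\in J}\mathcal H(W_j)[a',a'',a''',\cdot\,],
$$
where $a',a'',a'''$ are the estimators at its children. Each estimator is unbiased given $\eta$. At height $k$, let $S_k$ and $V_k$ be the mean squared errors parallel and orthogonal to $\eta$. Then
$$
S_0\le C\{1/s+1/(pR^2)\}\le Cp^{-\epsilon},\qquad V_0\le\bar V:=CK/(pR^2).
$$

Split each slot of $\mathcal H(W_j)$ into its parts along $\eta$ and orthogonal to it. A term with $m$ slots along $\eta$ is $\mathrm{He}_m(b_j)$ times an independent Gaussian Hermite tensor of order $4-m$. For $1\le m\le4$ we have $\mathbb E\,\mathrm{He}_m(b_j)^2\le C\nu^{1-m}$. As long as $S_k\le1$, independence of the children and of the rows gives
$$
V_{k+1}\le\frac{CK\nu^2}{p}\big(V_k^3+V_k^2+V_k/\nu+\nu^{-2}\big)\le\frac{CK\nu^2}{p}V_k^3+\frac{CK}{p},
$$
$$
S_{k+1}\le(1+S_k)^3-1+\frac{C\nu^2}{p}\sum_{m=0}^3\nu^{-m}V_k^{3-m}\le7S_k+\frac{C\nu^2}{p}V_k^3+\frac Cs .
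$$

The hypotheses give $K\nu^2\bar V^2/p\le Cp^{-2\epsilon}$, $\bar V/K\le Cp^{-\epsilon}$ and $K/p\le C\bar V$. By induction,
$$
V_k\le C(p^{-2k\epsilon}\bar V+K/p),\qquad S_k\le Cp^{-\epsilon}.
$$
Since $\bar V\le Cp$, the estimator at the root satisfies $\mathbb E\|a-\eta\|^2\le Cp^{-\epsilon}$.

Finally, compute $a$ from the half of the rows that does not contain $j$, and set $\widehat\beta_j=RW_j^{\mathrm T}a/\sqrt p$. This is a polynomial of degree bounded in terms of $\epsilon$. Since $\mathbb E[W_jW_j^{\mathrm T}\mid\eta]=I$, its squared error has mean $R^2\,\mathbb E\|a-\eta\|^2/p$. Summing over $j$ completes the proof. ∎
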